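# Quadratic Weighted Voronoi Diagrams and the Limits of Geometric Transportation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transportation in the plane under the cost $\|a-b\|_p^q$, with fixed $p,q\ge 1$. Unless $q=1$ or $p=q=2$, the additively weighted Voronoi diagram of $2N$ sites can have $N^2$ adjacent pairs. For these costs, with integer exponents, we reduce minimum-cost flow with $N$ vertices and $M$ arcs to transportation between $2N$ and $M+N$ points in the plane, using $O(N+M)$ arithmetic operations. The geometric problem is then P-hard with binary masses, even on a grid of polynomial size. For Euclidean distance we give a similar reduction from planar networks. It yields instances whose partial transportation cost has exponentially many breakpoints.

## 1 Introduction

Suppose that $r$ red points $A$ in the plane hold supplies, that $n$ blue points $B$ have demands, and that moving one unit from $a$ to $b$ costs $h(b-a)$, where $h(z)=\|z\|_p^q$. The *transportation problem* asks for the cheapest way to meet all demands. It is *unbalanced* when $r$ is much smaller than $n$. In the *partial* problem only $k$ units must be moved, and with unit masses this is *partial matching*.

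Agarwal and Xiao [1] speed up primal-dual algorithms for these problems with additively weighted nearest-neighbor and bichromatic closest pair (BCP) oracles. For $q=1$, they give a Hungarian algorithm for partial matching with running time $O((n+k^2)\operatorname{polylog} n)$, and they state a strongly polynomial bound of $O(rn^{3/2}\operatorname{polylog} n)$ for transportation. The published version, with Chang [2], states the results for all positive integers $p$ and $q$. We ask how far these results can be pushed: to other costs, to faster transportation algorithms, and to partial problems with masses.

### 1.1 Contributions

Fix $p\in[1,\infty]$ and $q\ge1$. We call the cost *exceptional* if $q=1$ or $p=q=2$. We call it *integral* if $q$ is an integer and $p$ is an integer or $\infty$.

First, in Section 3, we determine when the diagram behind the oracles is sparse. Two weighted sites are *adjacent* if, at some point, they tie for nearest and all other sites are strictly farther.

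**Theorem 1.1.** *For an exceptional cost, the adjacency graph of every finite set of additively weighted sites is planar. For every other cost $\|z\|_p^q$ and every $N\ge2$, there are $2N$ weighted sites whose adjacency graph contains $K_{N,N}$.*

*The same dichotomy holds for smooth costs $h$ with everywhere positive definite Hessian and $h(z)/\|z\|\to\infty$ as $\|z\|\to\infty$. In this class the planar case consists exactly of the quadratic polynomials.*

For integral costs this nearly matches the $O(N^{2+\gamma})$ upper bound on lower envelopes, valid for every $\gamma>0$ [11]. The polylogarithmic data structure of Kaplan *et al.* [13] assumes envelopes of linear complexity. It is invoked in [2] for all $p$ and $q$, but Theorem 1.1 shows that its hypothesis fails for every non-exceptional cost. The running times in [2] therefore need another justification for those costs. We do not claim that they are false.

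Next, in Section 4, we use these diagrams to place arbitrary networks in the plane.

**Theorem 1.2.** *Fix an integral, non-exceptional cost. Consider a feasible flow network with $N$ vertices, $M$ arcs, and integer arc costs of absolute value at most $C$. In $O(N+M)$ arithmetic operations we can construct a transportation instance in the plane with $r=2N$ and $n=M+N$, such that $M$ designated entries of any optimal map form a minimum-cost flow. All coordinates are integers of absolute value $(NC)^{O(1)}$.*

A running time of $T(r,n)$ for one such cost, for example $\|a-b\|_2^4$, thus gives $T(2N,M+N)+O(N+M)$ for general minimum-cost flow in the same model. Orlin's $O(M^2\operatorname{polylog}N)$ [17] is, to our knowledge, the best published strongly polynomial bound for that problem. The faster bounds of [7, 23] depend on the sizes of the numbers.

For dense networks, $rn^{3/2}=\Theta(M^2)$. So for these costs, lowering either exponent of $rn^{3/2}$ at $r=\Theta(\sqrt n)$ would improve Orlin's bound for general graphs. This transfers any improvement; it does not exclude one. Known parallel lower bounds also transfer.

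**Corollary 1.3.** *Fix an integral, non-exceptional cost.*

1. *Computing an optimal transportation map in the plane, with masses given in binary, is P-hard under logspace reductions. This holds even for integer coordinates bounded by $n^{O(1)}$.*
2. *For some $\gamma>0$, no PRAM without bit operations computes an integer-valued optimal map in time $\gamma\sqrt r$ with $2^{\gamma\sqrt r}$ processors, even when $n\le r^2$.*

Finally, in Section 5, we turn to the exceptional costs, which include the Euclidean distance of [1]. We leave out the $L_1$ and $L_\infty$ distances.

**Theorem 1.4.** *Let the cost be squared Euclidean distance, or $L_p$ distance for a fixed integer $p\ge2$. Minimum-cost flow in a feasible planar network with $N$ vertices and integer arc costs bounded by $C$ reduces, in $O(N)$ arithmetic operations, to transportation on $O(N)$ points in the plane. The coordinates are rationals of $O(\log(NC))$ bits.*

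The *profile* of an instance maps $k$ to the least cost of moving $k$ units. It is convex and piecewise linear.

**Theorem 1.5.** *For every $m\ge1$ there is an instance with $O(m)$ points in the plane whose profile under Euclidean distance has at least $2^{m-1}$ breakpoints. Its rational coordinates and integer masses have $O(m)$ bits.*

Each shortest-path augmentation stays within one linear piece of the profile. The Hungarian scheme of [1], applied to points with masses, can therefore need exponentially many augmentations, however fast its oracles are.

**Earlier work.** Our construction uses a violation of the curvature condition of Ma, Trudinger, and Wang [15]. Loeper [14] showed that such violations lead to disconnected contact sets, and Huesmann [12] studied the resulting cells for powers of a distance. Bourne and Roper [5] remark that they know efficient algorithms for these diagrams only for the exponents 1 and 2. We know of no earlier superlinear lower bound on their size. The pattern of thin strips cut by other cells goes back to multiplicatively weighted diagrams [4].

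Earlier hardness results for geometric transportation use high dimension [19] or optimize over translations [6]. Our encoding of arcs as demand points is the classical one [21]; the new step is realizing its costs in the plane.

Phatak *et al.* [18] study the profile and its number of pieces. For unit masses on a line and a fixed integer exponent, it can be computed in near-linear time [3]. Exponential examples in abstract networks are due to Zadeh [22], and we use the counting network of Disser and Skutella [9].

## 2 Preliminaries

### 2.1 Transportation and minimum-cost flow

**Transportation.** Let $\lambda:A\cup B\to\mathbb Z_{\ge0}$ have equal totals on $A$ and $B$. A *map* is a function $\tau:A\times B\to\mathbb R_{\ge0}$ with marginals $\lambda$, and its cost is $\sum\tau(a,b)h(b-a)$. A *partial map* has marginals at most $\lambda$.

We call the points of $A$ *sites*. Given weights $\omega$, the *weighted distance* from a site $a$ is
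$$\delta_a(b):=h(b-a)-\omega(a).$$
Replacing $h(b-a)$ by $\delta_a(b)$ changes the cost of every map by the same amount.

**Networks.** A *network* is a directed graph $(V,E)$ without loops or parallel arcs. It has integer capacities $u(e)\ge0$, integer costs with $|c(e)|\le C$ where $C\ge1$, and integer supplies $\phi(v)$ summing to zero. A *flow* $f$ satisfies $0\le f\le u$ and has net outflow $\phi(v)$ at each vertex $v$. The network is *feasible* if it has a flow.

**Error terms.** Our constructions have a size $N\ge2$ and a scale $\varepsilon>0$. We write $O^*(t)$ for a quantity of absolute value at most $N^{O(1)}t$, where the exponent depends only on $h$. We always take $\varepsilon\le N^{-K}$, where the integer constant $K$ is chosen last and is sufficiently large. In the reductions we take $\varepsilon=1/(CN^K)$, which makes $O^*(C\varepsilon)$ smaller than any prescribed inverse power of $N$.

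### 2.2 Drawings

A *drawing* of a network consists of a weighted site $a_v$ for each vertex, a point $b_e$ for each arc, and a *unit* $\eta>0$. Write $\delta_v$ for $\delta_{a_v}$. Every arc $e=(v,w)$ must satisfy:

- **(D1)** $\;|\delta_w(b_e)-\delta_v(b_e)-\eta\,c(e)|\le \eta/(2|V|)$;
- **(D2)** $\;\delta_{v'}(b_e)\ge\max\{\delta_v(b_e),\delta_w(b_e)\}+\eta|V|(C+1)$ for all $v'\ne v,w$.

The associated transportation instance has masses
$$\lambda(b_e)=u(e),\qquad \lambda(a_v)=\sum_{e\text{ leaving }v}u(e)-\phi(v).$$
A pair $(a_v,b_e)$ is *proper* if $v$ is an endpoint of $e$. A map is *proper* if it uses only proper pairs. Proper maps correspond bijectively to flows through
$$\tau(a_w,b_e)=f(e),\qquad \tau(a_v,b_e)=u(e)-f(e)\qquad\text{for } e=(v,w).$$
In particular, $\lambda\ge0$ if the network is feasible.

**Lemma 2.1.** *For a drawing of a feasible network, every optimal map is proper and corresponds to a minimum-cost flow.*

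*Proof.* We measure costs by weighted distances. Let $\tau$ be an optimal map and $\tau_0$ a proper map.

Suppose that $\tau$ uses an improper pair. Decompose $\tau_0-\tau$ into simple alternating cycles that agree with it in sign. Some cycle decreases that pair, and it increases only proper pairs. It visits each site at most once, and hence visits at most $|V|$ points $b_e$.

At each of these points the cycle moves mass to a proper site. If the old site is proper, (D1) bounds the change in cost per unit by $\eta(C+1)$. Otherwise, (D2) bounds it by $-\eta|V|(C+1)$. The total is negative, contradicting optimality.

So $\tau$ corresponds to a flow $f$. If $f$ is not optimal, its residual network has a simple cycle of cost at most $-1$. By (D1), pushing flow around this cycle changes the cost of $\tau$ at rate at most $-\eta+\eta/2<0$, again a contradiction. □

## 3 Weighted diagrams with quadratically many edges

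In this section we prove Theorem 1.1. The cost $\|z\|_2^4$ shows the idea. Sites packed closely along a horizontal line have cells that form a bundle of thin, curved *strips*. A site on the opposite side of the bundle has an almost straight bisector with them. Its cell, a *tooth*, can therefore cut a cap from every strip, and different teeth can cut at different places.

### 3.1 The planar cases

The following is standard; we include a proof that allows degenerate bisectors.

**Lemma 3.1.** *If $h$ is a norm, or a quadratic polynomial with positive definite Hessian, then every adjacency graph is planar.*

*Proof.* We represent each non-isolated site $a$ by a point $o_a$. For a norm, let $o_a=a$. For a quadratic, the differences $\delta_a-\delta_{a'}$ are nonconstant affine functions, so we can choose $o_a$ where $a$ is the unique nearest site.

Suppose that $a$ and $a'$ are adjacent at $b$. Along the segment from $b$ to $o_a$, every third site remains strictly farther than $a$. This follows from the triangle inequality for a norm, and from affinity for a quadratic. So on the path $o_a\,b\,o_{a'}$, all nearest sites belong to $\{a,a'\}$. Edges with no common endpoint are thus drawn as disjoint paths, and the graph is planar by the Hanani–Tutte theorem [20]. □

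### 3.2 Witnesses

Let $h$ be smooth near two points $z_0,z_1$, with Hessians $H_0,H_1$ there, and put $g:=\nabla h(z_1)-\nabla h(z_0)$. For vectors $\xi$ and $d$, define
$$Q_i:=\xi^{T}H_i\xi,\qquad \mu:=\tfrac12D^3h(z_1)[\xi,\xi,d],\qquad \alpha:=\mu+\tfrac12(Q_0-Q_1).$$
We call $(z_0,z_1,\xi,d)$ a *witness* if
$$g\neq0,\qquad \langle g,\xi\rangle=0,\qquad H_1d=g,\qquad Q_0>0,\qquad \alpha>0 .$$
The number $\alpha$ is a finite-difference form of the tensor in [15]. It measures how much more the strips bend than the boundary of a tooth.

**Lemma 3.2.** *Every non-exceptional cost $\|z\|_p^q$ with $1<p<\infty$ has a witness.*

*Proof.* Suppose first that $q\ne2$. Take $z_1=(1,1)$, $\xi=(1,-1)$, and $z_0=\theta z_1$ with $\theta\ne0,1$. Then $\nabla h(z_1)\perp\xi$ and $Q_1=q(p-1)h(z_1)>0$. Homogeneity gives
$$\nabla h(z_0)=\theta|\theta|^{q-2}\nabla h(z_1),\qquad Q_0=|\theta|^{q-2}Q_1,$$
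$$H_1z_1=(q-1)\nabla h(z_1),\qquad D^3h(z_1)[\xi,\xi,z_1]=(q-2)Q_1.$$
So $d=(1-\theta|\theta|^{q-2})z_1/(q-1)$ satisfies $H_1d=g$, and
$$\frac{2\alpha}{Q_1}=|\theta|^{q-2}-1+\frac{q-2}{q-1}\bigl(1-\theta|\theta|^{q-2}\bigr).$$
For $q>2$ this is positive at $\theta=-1$. For $1<q<2$ it is positive for small $\theta>0$.

Now let $q=2$ and $p\ne2$. Take $z_1=(X,Y)$ and $z_0=(X,-Y)$ with $X,Y>0$, and let $\xi=(1,0)$. Then $g=(0,2h_Y(z_1))$ and $Q_0=Q_1$. With $\rho:=X/\|(X,Y)\|_p$, differentiation gives
$$h_{XX}=2(p-1)\rho^{p-2}-2(p-2)\rho^{2p-2}>0,$$
$$\frac{d\,h_{XX}}{d\rho}=2(p-1)(p-2)\rho^{p-3}(1-2\rho^p).$$
Also $\det H_1=4(p-1)(XY/\|z_1\|_p^2)^{p-2}>0$, so we may set $d=H_1^{-1}g$.

In direction $d$, the derivative of $h_X$ is zero and that of $h_Y$ is positive. Since $h_Y/h_X=(Y/X)^{p-1}$, the derivative of $\rho$ is negative. Hence $2\alpha=\partial_dh_{XX}$ has the sign of $(p-2)(2\rho^p-1)$, which is the sign of $(p-2)(X-Y)$. Choose $z_1=(2,1)$ if $p>2$, and $z_1=(1,2)$ if $p<2$. □

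**Lemma 3.3.** *Let $h$ be smooth on $\mathbb R^2$, with positive definite Hessian and $h(z)/\|z\|\to\infty$. If $h$ has no witness, then it is a quadratic polynomial.*

*Proof.* The hypotheses make $\nabla h$ a diffeomorphism of $\mathbb R^2$. Fix $\xi\ne0$. Each level set of $\partial_\xi h$ is a curve $z(t)=(\nabla h)^{-1}(g_0+t\xi^\perp)$ with $t\in\mathbb R$. Let $Q(t):=\partial_\xi^2h(z(t))>0$.

For $t_0\ne t_1$, take $z_i=z(t_i)$ and $d=(t_1-t_0)z'(t_1)$. This meets every condition for a witness except possibly the last, and
$$2\alpha=Q(t_0)-Q(t_1)-Q'(t_1)(t_0-t_1).$$
As there is no witness, $Q$ lies below each of its tangent lines. Since $Q$ is positive on all of $\mathbb R$, every tangent is horizontal. Thus $\partial_\xi^2h=G_\xi(\partial_\xi h)$ for a smooth positive function $G_\xi$ on $\mathbb R$.

Let $G_1,G_2,G_+,G_-$ be these functions for $\xi=(1,0),(0,1),(1,1),(1,-1)$. The parallelogram law for the Hessian gives, for all $x$ and $y$,
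$$G_+(x+y)+G_-(x-y)=2G_1(x)+2G_2(y).$$
Applying $\partial_x\partial_y$ gives $G_+''(x+y)=G_-''(x-y)$, so both sides are constant. Hence all four functions are polynomials of degree at most two.

Positivity excludes degree one. The function $t\mapsto\partial_\xi h(t\xi)$ solves $y'=G_\xi(y)$ on all of $\mathbb R$. This excludes degree two, for which every solution blows up in finite time. So the four functions are constant, and so is the Hessian. □

### 3.3 Teeth and strips

We describe points by parameters $(x,y)$, where $0\le x\le2N^s$ for an exponent $s$ given below, and $y\in\{3Ni+j : 1\le i,j\le N\}$.

**Lemma 3.4.** *Suppose that $h$ has a witness, or that $h=\|\cdot\|_p^q$ with $p\in\{1,\infty\}$ and $q>1$. There are constants $s>1$ and $\alpha,\beta>0$ with the following property. For all $N\ge2$ and $\varepsilon\le N^{-K}$, there are weighted sites $a_1,\dots,a_N,a'_1,\dots,a'_N$, a continuous map $b=b(x,y)$, and a function $F=F(x,y)$ such that*
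$$\delta_{a_i}(b)=F+\alpha\varepsilon^{s}\bigl(|y-3Ni|^s-x\bigr)+O^*(\varepsilon^{s+1}),\tag{1}$$
$$\delta_{a'_j}(b)=F+\beta\varepsilon^{2s}\bigl((x-j^s)^2-x^2\bigr)+O^*(\varepsilon^{2s+1}).\tag{2}$$

*Proof.* Suppose that $h$ has a witness. Use its $\alpha$, and let $s=2$, $\beta=\alpha/2$, and $\zeta_i=6\alpha Ni/Q_0$. Define
$$a_i=-z_0+\varepsilon\zeta_i\xi,\qquad a'_j=-z_1+\varepsilon^2j^2d,\qquad b=\varepsilon y\,\xi+\varepsilon^2(\alpha x-\mu y^2)\frac{g}{\langle g,g\rangle},$$
and $F=h(z_1+b)-h(z_1)$. Note that $\langle g,b\rangle=\varepsilon^2(\alpha x-\mu y^2)$.

For the teeth, Taylor expansion gives
$$h(b-a_i)=h(z_0)+\langle\nabla h(z_0),b-\varepsilon\zeta_i\xi\rangle+\tfrac12\varepsilon^2Q_0(y-\zeta_i)^2+O^*(\varepsilon^3),$$
$$F=\langle\nabla h(z_1),b\rangle+\tfrac12\varepsilon^2Q_1y^2+O^*(\varepsilon^3).$$
In the difference, the explicit terms that depend on $(x,y)$ sum to
$$-\langle g,b\rangle+\tfrac12\varepsilon^2(Q_0-Q_1)y^2-\varepsilon^2Q_0\zeta_iy=\alpha\varepsilon^2(y^2-6Niy-x).$$
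So (1) holds with the weight
$$\omega(a_i)=h(z_0)-\varepsilon\zeta_i\langle\nabla h(z_0),\xi\rangle+\tfrac12\varepsilon^2Q_0\zeta_i^2-\alpha\varepsilon^2(3Ni)^2.$$

For the strips, let $\psi(t):=h(z_1+b-td)-h(z_1-td)$. Then $\psi(0)=F$, and $\psi''=O(\|b\|)=O^*(\varepsilon)$ near zero. Since $H_1d=g$,
$$\psi'(0)=-\langle g,b\rangle-\varepsilon^2\mu y^2+O^*(\varepsilon^3)=-\alpha\varepsilon^2x+O^*(\varepsilon^3).$$
Therefore $\psi(\varepsilon^2j^2)=F-\alpha\varepsilon^4j^2x+O^*(\varepsilon^5)$. This is (2), with $\omega(a'_j)=h(-a'_j)-\beta\varepsilon^{2s}j^{2s}$.

Now let $p\in\{1,\infty\}$. The map $(X,Y)\mapsto(X+Y,X-Y)$ is an isometry from $L_1$ to $L_\infty$, so assume $p=\infty$. Let $s=q$, $\alpha=1$, $\beta=(q-1)/2$, and
$$a_i=(0,3Ni\varepsilon),\qquad a'_j=(-1+\varepsilon^qj^q,0),\qquad b=(\varepsilon^qx/q,\ \varepsilon y).$$
Put $F=(1+\varepsilon^qx/q)^q-1=\varepsilon^qx+O^*(\varepsilon^{2q})$.

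Since $|y-3Ni|\ge1$, the second coordinate of $b-a_i$ dominates. So $h(b-a_i)=\varepsilon^q|y-3Ni|^q$, which gives (1) with weight zero.

In $b-a'_j$ the first coordinate dominates. Let $\psi(t):=(1+\varepsilon^qx/q-t)^q-(1-t)^q$. Then $\psi(0)=F$, $\psi'(0)=-(q-1)\varepsilon^qx+O^*(\varepsilon^{2q})$, and $\psi''=O^*(\varepsilon^q)$. Evaluating at $t=\varepsilon^qj^q$ gives (2), with the same formula for $\omega(a'_j)$. □

Fix $i$ and $j$, set $y=3Ni+j$, and let $I_j:=[j^s-\frac14,\,j^s+\frac14]$. Define $\Delta_{ij}(x):=\delta_{a'_j}(b)-\delta_{a_i}(b)$.

**Lemma 3.5.** *For $x\in I_j$, we have $\Delta_{ij}(x)=\alpha\varepsilon^s(x-j^s)+O^*(\varepsilon^{s+1})$. Moreover, every site $a\ne a_i,a'_j$ satisfies $\delta_a(b)\ge\delta_{a'_j}(b)+\beta\varepsilon^{2s}/4$.*

*Proof.* The first claim follows by subtracting (1) from (2).

For $j'\ne j$ we have $|j'^s-j^s|\ge1$. Hence $(x-j'^s)^2-(x-j^s)^2\ge\frac12$, and (2) gives the bound for $a'_{j'}$.

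For $i'\ne i$ we have $|y-3Ni'|\ge2N$, so $|y-3Ni'|^s-x\ge1$. By (1) and (2), $\delta_{a_{i'}}(b)$ exceeds $\delta_{a'_j}(b)$ by at least $\alpha\varepsilon^s/2\ge\beta\varepsilon^{2s}/4$. □

By Lemma 3.5, $\Delta_{ij}$ changes sign on $I_j$, and at a zero the sites $a_i$ and $a'_j$ are adjacent. Together with Lemmas 3.1–3.3, this completes the proof of Theorem 1.1. The sign changes and the gaps survive small perturbations of sites and weights, so assuming general position does not remove the example.

## 4 Transportation with general networks

In this section we prove Theorem 1.2. The point for an arc goes near the common boundary of a tooth and a strip, displaced so as to encode the arc's cost. The error in (1) is larger than the gap between strips, so this point must be located more accurately than Lemma 3.5 allows. We do so without extracting roots.

Call a polynomial *fixed* if it has rational coefficients and depends only on $p$ and $q$.

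**Lemma 4.1.** *Let the cost be integral and non-exceptional. After multiplying $h$ by a positive constant, we may assume that $s$ is an integer and $\alpha$ is rational. The coordinates of the sites and of $b$ are then fixed polynomials in $\varepsilon,N,i,j,x,y$. There is also a fixed polynomial $P$ such that, on $I_j$,*
$$\Delta_{ij}(x)=P(\varepsilon,N,i,j,x)+O^*(\varepsilon^{2s+2}).$$

*Proof.* For $p\in\{1,\infty\}$ this is immediate, and $\Delta_{ij}$ is itself a polynomial.

Otherwise, either $q\ge3$, or $q=2$ and $p\ge3$. In both cases Lemma 3.2 gives integer points $z_0,z_1$ of equal norm, off the axes. Normalize $h$ to equal 1 at these points. Near each of them, $h$ is the $(q/p)$-th power of a rational polynomial with value 1, so its Taylor coefficients are rational. Hence $g,d,\mu,Q_0,\alpha$ are rational.

By the formulas for the weights, $\Delta_{ij}$ is a fixed polynomial plus a signed sum of three values of $h$. Each value is taken within $O^*(\varepsilon)$ of $z_0$ or $z_1$. Replacing them by Taylor polynomials of degree five gives $P$, with error $O^*(\varepsilon^6)$. □

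**Lemma 4.2.** *Fix an integral, non-exceptional cost. Every bipartite network with $N$ vertices on each side has a drawing with integer coordinates of absolute value $(NC)^{O(1)}$. Each point is computed in $O(1)$ additions, subtractions and multiplications.*

*Proof.* Take $\varepsilon=1/(CN^K)$ and $\eta=\alpha\varepsilon^{2s+1}$. Assign one side of the network to the teeth and the other to the strips.

Consider an arc $e$ between tooth $i$ and strip $j$. Put $\bar c=c(e)$ if $e$ leaves the tooth, and $\bar c=-c(e)$ otherwise. We want $\Delta_{ij}(x)\approx\eta\bar c$, so define the residual
$$R(x):=\frac{P(\varepsilon,N,i,j,x)-\eta\bar c}{\alpha\varepsilon^s}.$$
By Lemmas 3.5 and 4.1, $R(x)=x-j^s+O^*(\varepsilon)$ on $I_j$. The error term here is a polynomial in $x$ of bounded degree. All norms on the space of such polynomials are equivalent, so its derivative on $I_j$ is also $O^*(\varepsilon)$. That is, $R'=1+O^*(\varepsilon)$.

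Start from $x_0=j^s$ and iterate $x_{l+1}=x_l-R(x_l)$. Then $R(x_0)=O^*(\varepsilon)$, and the mean value theorem gives $|R(x_{l+1})|\le O^*(\varepsilon)|R(x_l)|$. The iterates stay within $O^*(\varepsilon)$ of $j^s$, and hence in $I_j$. After $s+1$ steps the residual is $O^*(\varepsilon^{s+2})$, so
$$\Delta_{ij}(x_{s+1})=\eta\bigl(\bar c+O^*(\varepsilon)\bigr).$$
Thus $b_e:=b(x_{s+1},3Ni+j)$ satisfies (D1).

By Lemma 3.5, every other site is farther from $b_e$ than both endpoints by at least $\beta\varepsilon^{2s}/4-\eta(C+1)$. This implies (D2), because $\eta(2N+1)(C+1)=\varepsilon^{2s}\cdot O^*(C\varepsilon)$.

Every coordinate is a fixed polynomial in $\varepsilon,1/\varepsilon,N,i,j,\bar c$. Scale the plane by a suitable constant times a constant power of the integer $1/\varepsilon$. The coordinates become integer polynomials in $1/\varepsilon,N,i,j,\bar c$. Since $h$ is homogeneous, rescaling the weights and the unit preserves (D1) and (D2). □

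*Proof of Theorem 1.2.* Split each vertex $v$ into $v_{\rm in}$ and $v_{\rm out}$, and place its supply at $v_{\rm out}$. Replace each arc $(v,w)$ by $(v_{\rm out},w_{\rm in})$. Add arcs $(v_{\rm in},v_{\rm out})$ of cost zero and capacity $\sum_eu(e)$. The result is an equivalent bipartite network with $2N$ vertices and $M+N$ arcs. Apply Lemmas 4.2 and 2.1. The weights are used only in the analysis and are never computed. □

The same construction detects an infeasible network: either some mass is negative, or the optimal map is improper.

*Proof of Corollary 1.3.* Computing the value of a maximum flow with binary capacities is P-hard under logspace reductions [10]. Give all arcs cost zero, and add a return path of total cost $-1$ and sufficiently large capacity. Now $C=1$, and the maximum flow value appears as an entry of every optimal map. The reduction evaluates fixed polynomials on $O(\log N)$-bit integers and adds up capacities, both of which take logarithmic space. This proves (1).

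Mulmuley [16] proved that, for some constant $\gamma_0>0$, a PRAM without bit operations cannot solve minimum-cost flow on $N$ vertices in time $\gamma_0\sqrt N$ with $2^{\gamma_0\sqrt N}$ processors. Our reduction, and the recovery of the flow and its cost, use only ring operations and comparisons. They take $O(\log N)$ time on $N^{O(1)}$ processors. This proves (2). □

## 5 Transportation with the exceptional costs

### 5.1 Planar networks

Let $h$ be one of the costs in Theorem 1.4. We write $(X,Y)$ for the point $X(1,-1)+Y(1,1)$ and divide $h$ by $2^{q/p}$. Then
$$h(X,Y)=\Bigl(\tfrac12|Y+X|^p+\tfrac12|Y-X|^p\Bigr)^{q/p}\ \ge\ \max\{|X|,|Y|\}^q.$$
For $p=2$ this is again the usual Euclidean expression. With $\kappa:=q(p-1)/2$, for small $X/Y$ we have
$$h(X,Y)=|Y|^q\bigl(1+\kappa(X/Y)^2+O((X/Y)^4)\bigr).\tag{3}$$

**Two-page networks.** A *two-page network* has vertices $1,\dots,N$ and at most one arc between any two of them. Its arcs are divided into pages $E^+$ and $E^-$. No page contains arcs with endpoints $\{j,k\}$ and $\{j',k'\}$ where $j<j'<k<k'$.

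Let $U$ be the total capacity of such a network. Its *double* has vertices $i^+$ and $i^-$, and each arc of $E^\pm$ joins the corresponding copies with sign $\pm$. For each $i$ there is also a *rung* $(i^+,i^-)$ of cost zero and capacity $2U$. The supplies are $\phi(i)+U$ at $i^+$ and $-U$ at $i^-$. Each rung can thus transfer any net amount in $[-U,U]$, so the double is equivalent to the original network.

**Lemma 5.1.** *The double of a two-page network has a drawing with all weights zero, in which $a_{i^\pm}=(i,\pm\frac14+O^*(\varepsilon))$ and $\eta=\varepsilon^{3-q}$. It has rational coordinates of $O(\log(NC))$ bits and is computed in $O(N)$ arithmetic operations.*

*Proof.* We describe the page $E^+$. The page $E^-$ is treated in the same way below the horizontal axis.

We use the standard lifting of a subdivided convex polygon, with one crease per chord. For $e\in E^+$ with endpoints $j<k$, let $\ell_e(i):=(i-j)(k-i)$. Write $e'\supset e$ if the interval spanned by $e'\in E^+$ strictly contains that of $e$. Define
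$$L(i):=\sum_{e\in E^+}\max\{0,\ell_e(i)\},\qquad \pi_e:=\tfrac12\ell_e+\sum_{e'\supset e}\ell_{e'}.$$
At both endpoints of $e$, we have $\ell_{e'}\ge0$ if $e'\supset e$. Since arcs do not cross, $\ell_{e'}\le0$ at both endpoints for every other $e'$. Comparing term by term, $L-\pi_e$ vanishes at $j$ and $k$, and it is at least $\frac12|\ell_e(i)|\ge\frac12$ at every other integer $i$.

Write $\pi_e(i)=\text{const}-m_e(i-X_e)^2$, where $\frac12\le m_e=O(N)$ and $X_e\in[1,N]$. We have shown that
$$L(i)+m_e(X_e-i)^2\ \text{ is minimized at } j \text{ and } k,\ \text{and is at least } \tfrac12 \text{ larger elsewhere.}\tag{4}$$

Let $a_{i^+}:=(i,\frac14-\varepsilon L(i))$. For an arc $e=(v,w)\in E^+$, put
$$Y:=\frac{\kappa}{q\,m_e\varepsilon},\qquad W:=q\varepsilon Y^{q-1},\qquad X:=X_e+\frac{\eta\,c(e)}{2Wm_e(v-w)},$$
and let $b_e:=(X,\frac14+Y)$. We have $\eta/W=O^*(\varepsilon)$ and $W/\eta=O(1/\varepsilon)$. In particular, $X-X_e=O^*(C\varepsilon)$. By (3),
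$$h(b_e-a_{i^+})=Y^q+W\bigl(L(i)+m_e(X-i)^2+O^*(\varepsilon^2)\bigr).$$
By (4) and the choice of $X$, the value at $i=w$ minus the value at $i=v$ is $\eta\,c(e)+W\cdot O^*(\varepsilon^2)=\eta(c(e)+O^*(\varepsilon))$. This is (D1).

By (4), every other upper site is farther than both endpoints by at least $W/4$. Every lower site has cost at least $(Y+\frac14)^q\ge Y^q+W/(4q\varepsilon)$, so it too is farther by at least $W/4$. As $\eta|V|(C+1)=W\cdot O^*(C\varepsilon)$, (D2) follows.

For a rung, use the midpoint of $a_{i^+}$ and $a_{i^-}$. Its costs to these two sites are equal and at most $\frac14$, while every other site has cost at least 1. So (D1) and (D2) hold here as well.

Finally, prefix sums of the coefficients of the $\ell_e$ give all values $L(i)$. One traversal of the nesting forest gives all $m_e$ and $X_e$. □

*Proof of Theorem 1.4.* Subdividing an arc, with its cost on one half and zero on the other, gives an equivalent network. Do this first to remove antiparallel arcs. Every planar graph has a two-page layout after each edge is subdivided at most once, and such a layout can be found in linear time [8]. Now apply Lemmas 5.1 and 2.1. □

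### 5.2 Partial transportation

We now prove Theorem 1.5, so the cost is Euclidean distance. We use the following network $G_m$ from [9]. Its vertices, in order, are $s_m,\dots,s_0,t_0,\dots,t_m$. The arc $(s_0,t_0)$ has capacity 1 and cost 0. For $1\le i\le m$ there are four arcs of capacity $2^{i-1}$:

- $(s_i,s_{i-1})$ and $(t_{i-1},t_i)$, of cost 0;
- $(s_i,t_{i-1})$ and $(s_{i-1},t_i)$, of cost $2^i-1$.

Putting the arcs $(s_{i-1},t_i)$ in one page and all others in the other makes $G_m$ a two-page network. We include a proof of the property that we need.

**Lemma 5.2 (Disser and Skutella [9]).** *For every integer $0\le\nu\le2^m$, the least cost of sending $\nu$ units from $s_m$ to $t_m$ is $\nu(\nu-1)$.*

*Proof.* We use induction on $m$; the case $m=0$ is clear. It suffices to consider integer flows. Let $J=2^{m-1}$. Suppose that $y$ units cross $G_{m-1}$ and that the two new costly arcs carry $f_1$ and $f_2$. The constraints are $\nu=y+f_1+f_2$, $y+f_1\le J$, and $y+f_2\le J$.

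By induction, the least cost for this $y$ is $y(y-1)+(2J-1)(\nu-y)$. This decreases with $y$ on $\{0,\dots,J\}$. The largest feasible value is $y=\min\{\nu,2J-\nu\}$, and in both cases the cost is $\nu(\nu-1)$. □

*Proof of Theorem 1.5.* Give $G_m$ zero supplies and draw its double by Lemma 5.1. Extend the double by two vertices: $o$ with supply $\nu$, and $o'$ with supply $-\nu$. Add an arc $(o,s_m^+)$ of capacity $\nu$ and an arc $(t_m^-,o')$ of capacity $2^m$, both of cost zero. For integers $0\le\nu\le2^m$, the extended network has minimum cost $\nu(\nu-1)$.

**Extending the drawing.** Let $S$ and $T$ be the sites of $s_m^+$ and $t_m^-$, which are the top left and bottom right sites. Let $\chi=(-\frac35,\frac45)$. Every old site $a\ne S$ has $\langle S-a,\chi\rangle\ge\frac15$, and every old site $a\ne T$ has $\langle a-T,\chi\rangle\ge\frac15$.

Let $D$ be an $O(m)$-bit integer exceeding the diameter of the drawing by at least 1, and let $Z=10D$.

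- The site of $o$ is $S+2Z\chi$, with weight 0. The point of its arc is $b^*:=S+Z\chi$.
- The site of $o'$ is $a^*:=T-Z\chi$, with weight $Z-2D$. The point of its arc is $b':=T-D\chi$.

The two endpoints tie at $b^*$ with value $Z$, and at $b'$ with value $D$. Projecting onto $\chi$ shows that all other old sites are farther from these points by at least $\frac15$.

The same projection gives $\delta_{o'}(z)\ge2D+\langle z-T,\chi\rangle$. This is at least $D+1$ at the old points, where the endpoints have value less than $D$, and at least $Z+2D$ at $b^*$. Also, $\delta_o\ge2Z-2D$ at the old points and at $b'$. So, for large $K$, we have a drawing of the extended network, and it does not depend on $\nu$.

In the associated instance, the site of $o$ has mass zero and we discard it. Both $a^*$ and $b^*$ have mass $\nu$. We call the remaining points the *core*. The core has diameter at most $2D$, its masses do not depend on $\nu$, and its total supply and total demand are equal, say to $\Lambda$.

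**The profile.** The final instance consists of the core together with $a^*$ and $b^*$, each of mass $2^m$. Consider an optimal partial map that moves $\Lambda+\nu$ units. It sends at least $\nu$ units from $a^*$.

If it sends more, some core site has unused supply, and we can let that site take over a little mass from $a^*$. If this mass goes to the core, its unit cost drops from at least $Z-2D$ to at most $2D$. If it goes to $b^*$, its unit cost drops from at least $2Z$ to at most $Z+2D$. Both contradict optimality, so $a^*$ sends exactly $\nu$ units. By the symmetric argument, $b^*$ receives exactly $\nu$ units.

The optimal partial maps of size $\Lambda+\nu$ are therefore exactly the optimal maps for the extended network with parameter $\nu$. By Lemma 2.1, each of them encodes a flow of cost $\nu(\nu-1)$.

Suppose that the profile were affine on $[\Lambda+\nu-1,\Lambda+\nu+1]$ for an integer $0<\nu<2^m$. The average of optimal partial maps at the two ends would then be optimal at $\Lambda+\nu$. But it encodes a flow of cost
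$$\tfrac12\bigl((\nu-1)(\nu-2)+(\nu+1)\nu\bigr)=\nu(\nu-1)+1,$$
a contradiction. Taking $\nu$ odd gives $2^{m-1}$ disjoint open intervals, each containing a breakpoint. □
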